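# Exact minimax regret for two-stage treatment regimes from the contrast density of IQ-learning

Claude

*Autonomous unpublished manuscript*

## Summary

IQ-learning estimates the conditional density of the second-stage treatment contrast, but uses only its absolute moment, and only for the first decision. We ask how much value is lost by ignoring the rest. We consider randomized trials with finitely many first-stage histories and a linear second-stage model of dimension $p\to\infty$, with $p/n\to0$. For normal transitions we find the minimax regret, including its constant. The worst-case regret of IQ-learning is asymptotically $\rho^{5/2}\approx3.33$ times this minimum, where $\rho$ is the golden ratio. The best possible correction of the first stage lowers the factor to $1.42$. Using the height of the fitted density at both stages lowers it to one. For general covariate distributions the resulting regime is, to first order, at least as good as Q-learning and IQ-learning at every parameter value. It is also minimax for a categorical covariate, where the constant is different.

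**Some key words:** Compound decision; Dynamic treatment regime; Minimax regret; Nonregularity.

## 1. Introduction

Laber et al. (2014) write the first-stage Q-function of a two-stage trial as a main effect plus $\int|z|g_{h_1,a_1}(z)\,dz$, where $g_{h_1,a_1}$ is the conditional density of the second-stage contrast. Their method, IQ-learning, fits this density to estimated contrasts and evaluates the integral. The second-stage rule is the same as in Q-learning. They note that the method is consistent when the contrast vanishes for all patients, and conjecture that a normal mixture would help when it vanishes for only some.

A density fitted to estimated contrasts describes the true contrasts blurred by estimation error. It should therefore show both how to improve the fitted second-stage rule and what that rule is worth. We show that it holds enough information to attain the minimax regret, and we calculate the cost of leaving that information unused.

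For a single binary decision, Hirano and Porter (2009) obtain the local minimax regret and show that the plug-in rule attains it. For rules that depend on covariates, Kitagawa and Tetenov (2018), Sakaguchi (2025), Wang et al. (2026) and Koch et al. (2026) obtain rates of regret in static and dynamic problems. Rates cannot separate the procedures studied here, all of which have worst-case regret of order $(p/n)^{1/2}$. We know of no earlier exact constant for a two-stage regime of growing dimension. The optimism of estimated maxima is well known (Smith and Winkler, 2006), and Chakraborty et al. (2010) and Moodie and Richardson (2010) reduce it by thresholding the first-stage pseudo-outcome. Our results give a sharp limit on what any such correction can achieve.

The ingredients of our procedure have a long history. Learning a cut-off from an ensemble of noisy effects is due to Robbins (1951), and Copas (1983) studied shrinkage of regression predictions. Gupta and Rusmevichientong (2021) and Chen et al. (2025) use the identity of Stein (1981) to evaluate and tune decisions based on many independent estimates. In our problem the estimates all come from one regression, the rule is applied to new patients, and its value determines an earlier decision. The normal prior in our lower bound follows Pinsker (1980).

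## 2. IQ-learning and calibrated IQ-learning

### 2·1. Setup

We observe $n$ independent copies of $(H_1,A_1,H_2,A_2,Y)$. Here $H_t$ is the history before treatment $A_t\in\{-1,1\}$, and large outcomes $Y$ are preferred. The history $H_1$ takes values in a fixed finite set. We call the values $w=(h,a)$ of $W=(H_1,A_1)$ cells, and write $E_w$ for expectation over a new patient in cell $w$, with the training data held fixed.

Let $X\in\mathbb R^p$ be a vector of features of $H_2$ with $M=E(XX^\top)$ nonsingular, and suppose that
$$Y=\mu+A_2\Delta+\epsilon,\qquad \mu=X^\top\beta_0,\quad \Delta=X^\top\beta_1 ,$$
where $\epsilon\sim N(0,\tau^2)$ is independent of $(H_2,A_2)$ and $\tau>0$ is fixed. The parameter $\beta=(\beta_0,\beta_1)$ ranges over $\Theta=\{\beta:E(\mu^2+\Delta^2)\le1\}$. The covariate distribution may change with $n$. Let $\hat G$ be the sample second-moment matrix of the stacked vector $(M^{-1/2}X,A_2M^{-1/2}X)$. We assume the following.

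(A1) Each cell has probability $q_w\ge q$, for a fixed $q>0$, and its indicator is a linear function of $X$. The treatment $A_2$ is uniform on $\{-1,1\}$ and independent of $H_2$.

(A2) We have $p\to\infty$ and $p/n\to0$, and $\mathrm{pr}(\|\hat G-I\|_{\rm op}>\eta_n)\le 1/n$ for some $\eta_n\to0$.

The last condition follows from $p/n\to0$ if $M^{-1/2}X$ is uniformly sub-Gaussian (Vershynin, 2018, Theorem 4.6.1). It follows from $p\log n/n\to0$ if $X^\top M^{-1}X/p$ is bounded (Tropp, 2012).

With $L(w)=E_w\mu$, the first-stage Q-function is $Q_1(w)=L(w)+E_w|\Delta|$. The regret of a regime $\pi=(\pi_1,\pi_2)$ is
$$\sum_h \mathrm{pr}(h)\Big[\max_aQ_1(h,a)-L\{h,\pi_1(h)\}-E_{h,\pi_1(h)}\{\Delta\,\pi_2(H_2)\}\Big].\tag{1}$$
For an estimated regime $\hat\pi$, let $R(\hat\pi,\beta)$ be the expectation of (1), and put
$$R(\hat\pi)=\sup_{\beta\in\Theta}R(\hat\pi,\beta),\qquad R^*=\inf_{\hat\pi}R(\hat\pi).$$
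The infimum includes randomized procedures that know $\tau$ and the covariate distribution.

The asymptotic standard error of a patient's estimated contrast is $\ell=\tau(X^\top M^{-1}X/n)^{1/2}$. Define
$$\theta=\Delta/\ell,\qquad \ell_w=E_w\ell,\qquad S_n=\sum_h\mathrm{pr}(h)\max_a\ell_{h,a},\qquad \delta_n=\tau(p/n)^{1/2}.$$
Always $S_n=O(\delta_n)$. By Hölder's inequality, $S_n\asymp\delta_n$ if $E(X^\top M^{-1}X)^2=O(p^2)$, which holds in the categorical, normal and independent-component models below.

### 2·2. IQ-learning

Let $\hat\mu$ and $\hat\Delta$ be the least squares fits. Write $\mathbb P_w$ for the training average in cell $w$, and $\hat L(w)=\mathbb P_w\hat\mu$. Let $N$ be an independent standard normal variable, with density $\phi$ and distribution function $\Phi$, and put $\Psi(m,\sigma)=E|m+\sigma N|$.

With saturated mean and variance models, the normal IQ-learning estimator is
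$$\hat Q_1^{N}(w)=\hat L(w)+\Psi(\hat m_w,\hat\sigma_w),$$
where we take $\hat m_w$ and $\hat\sigma_w$ to be the sample mean and standard deviation of $\hat\Delta$ in the cell. Using the empirical distribution in the cell instead gives
$$\hat Q_1^{Q}(w)=\hat L(w)+\mathbb P_w|\hat\Delta|,$$
which is also Q-learning with a saturated first stage. The regimes $\hat\pi^N$ and $\hat\pi^Q$ maximize these functions at the first stage and assign $\mathrm{sgn}(\hat\Delta)$ at the second.

To see what can go wrong, suppose that $\Delta=0$ after one first-stage treatment and that $\Delta$ is a fixed positive number after the other. Estimation error inflates the estimated value of the first arm by about $(2/\pi)^{1/2}\ell_w$ and hardly affects the second. The first arm can then be chosen although it is worse by nearly that amount.

### 2·3. Calibrated IQ-learning

Let $\hat\ell$ be the usual least squares standard error of $\hat\Delta$, and let $T=\hat\Delta/\hat\ell$. For large $p$, the errors in $T$ for different patients are nearly uncorrelated. Across patients, $T$ therefore behaves like $\theta+N$, even for a single training set. The rule $\mathrm{sgn}(T-c)$ then contributes about
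$$V_w(c)=E_w[\Delta\{2\Phi(\theta-c)-1\}]$$
to the value in cell $w$. Let $f_w(z)=E_w\{\ell\phi(z-\theta)\}$ be the density of $\theta+N$, weighted by $\ell$. Direct integration gives
$$V_w(c)=\int z\,\mathrm{sgn}(z-c)f_w(z)\,dz-2f_w(c).\tag{2}$$
Thus the value can be read from the density of the noisy contrasts, without deconvolution. IQ-learning corresponds to taking $c=0$ and omitting the last term.

Choose integers $K=K_n\to\infty$ with $K^7(\eta_n+p^{-1/4})\to0$. Put $b=K^{-2}$ and $\phi_b(z)=\phi(z/b)/b$. Calibrated IQ-learning has three steps.

**CIQ1** Fit the second-stage regression and compute $\hat L$, $\hat\ell$ and $T$.

**CIQ2** In each cell, form the normal mixture $\hat f_w(z)=\mathbb P_w\{\hat\ell\,\phi_b(z-T)\}$. Define $\hat V_w$ by substituting $\hat f_w$ in (2), and let $\hat c_w$ maximize $\hat V_w$ on $[-K,K]$.

**CIQ3** At the first stage, choose $a$ to maximize $\hat L(h,a)+\hat V_{h,a}(\hat c_{h,a})$. At the second, assign $\mathrm{sgn}(T-\hat c_W)$.

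Call this regime $\tilde\pi$. It requires neither $\tau$ nor the covariate distribution.

The calibration has a simple form when $\ell$ is constant in the cell and the estimated contrasts have a $N(m,\sigma^2)$ distribution with $\sigma>\ell$. The maximum of (2) is then $\Psi(m,\sigma-\ell^2/\sigma)$, which is the closed form of Laber et al. (2014, equation 10) with a reduced scale. The maximizing rule shrinks $\hat\Delta$ towards $m$ by the factor $1-\ell^2/\sigma^2$ before taking its sign. The mean-variance model built for the first decision thus serves as a prior for the second.

### 2·4. Asymptotic theory

Assumptions (A1) and (A2) are in force throughout, and proofs are in the Supplementary Material. Define
$$R^\circ(\beta)=\sum_h\mathrm{pr}(h)\Big[\max_aQ_1(h,a)-\max_{a,\,|c|\le K}\{L(h,a)+V_{h,a}(c)\}\Big].$$

**Theorem 1 (Uniform improvement).** *The following hold uniformly over $\beta\in\Theta$.*

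1. $R(\tilde\pi,\beta)=R^\circ(\beta)+o(\delta_n)$.
2. *If $\hat\pi$ has second-stage rule $\mathrm{sgn}(\hat\Delta)$, then $R(\hat\pi,\beta)\ge R(\tilde\pi,\beta)-o(\delta_n)$, whatever its first-stage rule.*

The worst-case regrets involve three constants. With $\rho=(1+\sqrt5)/2$, they are
$$\kappa_1=(2/\pi)^{1/2}\rho^{-5/2}\approx0.240,\qquad \kappa_2=\max_{t>0}2t\Phi(-t)\approx0.340,\qquad \kappa_3=(2/\pi)^{1/2}\approx0.798 .$$
The second is the familiar minimax constant for a single binary decision.

**Theorem 2 (General covariates).** *We have*
$$\kappa_1S_n-o(\delta_n)\le R^*\le R(\tilde\pi)\le\kappa_2S_n+o(\delta_n),\qquad R(\hat\pi^Q)=\kappa_3S_n+o(\delta_n).$$
*If $X$ is the vector of indicators of $(W,J)$, where $J$ is uniform on $\{1,\dots,k\}$ and independent of $W$, then $R^*\sim R(\tilde\pi)\sim\kappa_2S_n$.*

**Theorem 3 (Normal transitions).** *Suppose that $X$ has a normal distribution, possibly singular, in each cell. Then:*

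1. $R^*\sim R(\tilde\pi)\sim\kappa_1S_n$;
2. *the infimum of $R(\hat\pi)$ over regimes with second-stage rule $\mathrm{sgn}(\hat\Delta)$ is asymptotic to $\kappa_2S_n$;*
3. $R(\hat\pi^N)\sim\kappa_3S_n$, *and hence* $R(\hat\pi^N)/R^*\to\rho^{5/2}$.

The ratios in Theorem 3 do not depend on the means or covariance matrices of the cells. Nor is the constant $\kappa_1$ special to normality.

**Theorem 4 (Independent components).** *Suppose that $X=x_w+B_wZ$ in cell $w$, where $x_w$ and $B_w$ are nonrandom and $Z\in\mathbb R^p$ has independent components with mean zero, variance one and uniformly bounded fourth moments. Then $R^*\sim\kappa_1S_n$.*

**Corollary 1.** *If $S_n\asymp\delta_n$, every limit point of $R(\hat\pi^Q)/R^*$ lies in $[\kappa_3/\kappa_2,\rho^{5/2}]\approx[2.35,3.33]$. Both endpoints are attained.*

*Remark 1.* The proof shows that IQ-learning approaches its worst case in the example of Section 2·2, where $0<\mathrm{pr}(\Delta=0)<1$. This is the case for which Laber et al. (2014, Remark 2) suggest a normal mixture. Their conjecture concerns small samples, and Theorem 3 answers an asymptotic version of it. A normal mixture used through (2) with $c=0$ reduces the worst-case regret by the factor $2.35$. No density estimator used only at the first stage can do better.

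*Remark 2.* In a Gaussian linear decision problem, a plug-in rule never loses more than the factor $\rho^{5/2}$. Suppose that we observe $\beta+\xi$, with $\xi\sim N(0,I)$ and $\beta$ unrestricted, and choose $v$ from a compact set to maximize $\beta^\top v$. Put $\omega=E\max_v\xi^\top v$. The plug-in choice $\hat v$ satisfies $\beta^\top(v^{\rm opt}-\hat v)\le\xi^\top(\hat v-v^{\rm opt})$, which gives the standard bound $\omega$ on its expected regret. Under the prior $N(0,r^2I)$, the Bayes regret is $\{r-r^2(1+r^2)^{-1/2}\}\omega$, whose maximum is $\rho^{-5/2}\omega$ by (8) below. The plug-in rule is itself Bayes for these priors, so one should not expect to remove the remainder in Theorem 1(2); see also Basu et al. (2021).

*Remark 3.* The procedure used to prove Theorem 4 knows the covariate distribution, and we do not claim that $\tilde\pi$ is minimax there. Outside the models treated above, we locate the minimax constant only within $[\kappa_1,\kappa_2]$. The choices of $K$ and $b$ are made for ease of proof. We make no claim for fixed $p$ or continuous $H_1$.

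## Supplementary Material

### S1. Preliminaries

The estimators of Section 2 are invariant under nonsingular linear transformations of $X$, so take $M=I$. Then $\Theta$ is the unit ball and $E_w(XX^\top)\preceq I/q$. Write $\delta=\delta_n$, $\eta=\max(\eta_n,n^{-1/4})$ and $s=2\Phi-1$, and set $\mathrm{sgn}(0)=-1$. Constants $C$ and all remainders are uniform over $\Theta$.

Let $\hat\tau^2$ be the residual mean square. Let $\mathcal F$ be generated by $\hat\tau$ and the training histories and treatments. The event
$$\Omega=\{\|\hat G-I\|_{\rm op}\le\eta,\ |\hat\tau/\tau-1|\le\eta\}$$
has probability at least $1-2/n$ for large $n$. Since (1) is bounded, the complement contributes $O(1/n)$ to any regret, however the estimators are defined there. We write $U=O_1(u_n)$ for $E(|U|1_\Omega)=O(u_n)$, and define $o_1$ similarly.

Given $\mathcal F$, on $\Omega$, we have $\hat\beta\sim N(\beta,\tau^2\hat G^{-1}/n)$. The conditional covariance matrix of $\hat\beta_1$ is therefore $\Sigma_n=(\tau^2/n)\{I+O(\eta)\}$, and $\hat\ell/\ell=1+O(\eta)$ uniformly in $X$. By (A1), on $\Omega$ each cell contains at least $nq/2$ observations. Hence $\mathbb P_w(XX^\top)\preceq CI$ and $\mathbb P_w\ell\le C\delta$.

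We use two elementary bounds. First, if $F_i$ are $\mathcal F$-measurable $B$-Lipschitz functions, then $\mathbb P_wF_i(X_i^\top\hat\beta_1)$ is $CB$-Lipschitz in $\hat\beta_1$. The Gaussian Poincaré inequality gives, on $\Omega$,
$$\mathrm{var}\{\mathbb P_wF_i(\hat\Delta_i)\mid\mathcal F\}\le CB^2/n.\tag{3}$$
The same holds with $\hat\mu$ in place of $\hat\Delta$.

Second, for $|c|\le K$, $\alpha,\alpha'\in[1/2,2]$ and all real $\theta$,
$$|\theta|\,|\Phi(\alpha\theta-\alpha'c)-\Phi(\theta-c)|\le CK^2(|\alpha-1|+|\alpha'-1|).\tag{4}$$
To see this, apply the mean value theorem in $(\alpha,\alpha')$. At an intermediate argument $y$ of $\Phi$ we have $|\theta|\le2|y|+4K$, so $|\theta|(|\theta|+K)\phi(y)\le CK^2$.

For a second-stage rule $d$, define the loss $\Lambda_w(d)=E_w(|\Delta|-\Delta d)$. Also put
$$\lambda_w(c)=E_w|\Delta|-V_w(c)=2E_w\{\Delta_+\Phi(c-\theta)+\Delta_-\Phi(\theta-c)\},\qquad D_w=E_w\Psi(\Delta,\ell).$$

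**Lemma 1.** *In every cell,* $\sup_{|c|\le K}|\Lambda_w\{\mathrm{sgn}(T-c)\}-\lambda_w(c)|=o_1(\delta)$.

*Proof.* The loss equals $2E_w\{\Delta_+1(T\le c)+\Delta_-1(T>c)\}$. We treat $U(c)=E_w\{\Delta_+1(T\le c)\}$; the other term is symmetric.

For fixed $X$, we have $\mathrm{pr}(T\le c\mid\mathcal F)=\Phi(\alpha'c-\alpha\theta)$ with $\alpha,\alpha'=1+O(\eta)$. By (4), $E\{U(c)\mid\mathcal F\}$ is within $CK^2\eta\delta$ of $u(c)=E_w\{\Delta_+\Phi(c-\theta)\}$.

For the variance, take two independent patients $X,X'$ from the cell, as in Diaconis and Freedman (1984). The correlation between functions of two jointly normal variables is at most their own correlation in absolute value (Gebelein, 1941). Moreover, $\Delta_+\Phi(\alpha'c-\alpha\theta)^{1/2}\le CK\ell$. Therefore
$$\mathrm{var}\{U(c)\mid\mathcal F\}\le CK^2E_w|X^\top\Sigma_nX'|\le CK^2(\mathrm{tr}\,\Sigma_n^2)^{1/2}\le CK^2\delta^2p^{-1/2}.$$

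The function $U$ is nondecreasing, and $0\le u'\le CK\delta$ on $[-K,K]$. A grid of mesh $K^{-2}$ has $O(K^3)$ points, so
$$\sup_{|c|\le K}|U(c)-u(c)|=O_1\{\delta(K^4p^{-1/4}+K^2\eta+K^{-1})\}=o_1(\delta).\qquad\square$$

**Lemma 2.** *In every cell, each of*
$$\hat L(w)-L(w),\qquad \mathbb P_w|\hat\Delta|-D_w,\qquad \sup_{|c|\le K}|\hat V_w(c)-V_w(c)|$$
*is $o_1(\delta)$.*

*Proof.* Conditionally on the cell labels, the observations in a cell are independent and identically distributed. Thus, for nonrandom $F$,
$$(\mathbb P_w-E_w)F=O_1\{n^{-1/2}(E_wF^2)^{1/2}\}.\tag{5}$$
Since $n^{-1/2}=o(\delta)$, the first claim follows from (3) and (5). So does the second, because
$$E(\mathbb P_w|\hat\Delta|\mid\mathcal F)=\mathbb P_w\Psi\{\Delta,(X^\top\Sigma_nX)^{1/2}\}=\mathbb P_w\Psi(\Delta,\ell)+O(\eta\delta).$$

For the third, define
$$\psi_{c,b}(t)=\int z\,\mathrm{sgn}(z-c)\phi_b(z-t)\,dz-2\phi_b(c-t)=t\,s\Big(\frac{t-c}{b}\Big)+2\Big(b-\frac1b\Big)\phi\Big(\frac{t-c}{b}\Big).$$
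Then $\hat V_w(c)=\mathbb P_w\{\hat\ell\,\psi_{c,b}(T)\}$. For $|c|\le K$ and $b=K^{-2}$, both $|\partial_t\psi_{c,b}|$ and $|\partial_t\partial_c\psi_{c,b}|$ are at most $CK^6$. Combining (3) with
$$\sup_{|c|\le K}|F(c)|\le|F(0)|+\int_{-K}^K|F'(c)|\,dc\tag{6}$$
shows that $\hat V_w$ is uniformly within $O_1(K^7n^{-1/2})$ of its conditional mean.

By convolution of normal densities, that mean is $\mathbb P_w\{\hat\ell\,\psi_{c,\omega}(\Delta/\hat\ell)\}$, where $\omega^2=\tau^2/\hat\tau^2+b^2$. By (4), it is within $CK^2(\eta+K^{-4})\delta$ of $\mathbb P_w\{\Delta s(\theta-c)\}$. By (5) and (6), this last average is uniformly within $O_1(Kn^{-1/2})$ of $V_w(c)$. All three errors are $o_1(\delta)$. $\square$

### S2. Proof of Theorem 1

By Lemmas 1 and 2, the true value of treatment $a$ followed by $\mathrm{sgn}(T-c)$ and its estimate $\hat L(h,a)+\hat V_{h,a}(c)$ are both within $o_1(\delta)$ of $L(h,a)+V_{h,a}(c)$. This holds uniformly in $h$, $a$ and $|c|\le K$. Maximizing the estimate therefore gives part 1.

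The same approximation shows that any data-dependent choice of $a$ and $|c|\le K$ has expected regret at least $R^\circ(\beta)-o(\delta)$. Taking $c=0$ gives part 2. $\square$

### S3. Proof of Theorem 2

*Upper bound.* Evaluating the second maximum in $R^\circ$ at the optimal first treatment gives
$$R^\circ(\beta)\le\sum_h\mathrm{pr}(h)\max_a\min_{|c|\le K}\lambda_{h,a}(c).$$
Since $\lambda_w(0)=2E_w\{\ell|\theta|\Phi(-|\theta|)\}\le\kappa_2\ell_w$, Theorem 1 gives $R(\tilde\pi)\le\kappa_2S_n+o(\delta)$. The argument also applies to the version of $\tilde\pi$ in which every $\hat c_w$ is set to zero.

*Reduction for the lower bounds.* Let $a^*(h)$ maximize $\ell_{h,a}$, and write $w^*=\{h,a^*(h)\}$. Take $\mu=1\{A_1=a^*(H_1)\}/2$ and $|\beta_1|\le q^{1/2}/4$, so that $E_w|\Delta|\le1/4$ in every cell. Choosing the other first treatment costs at least
$$1/4+E_{w^*}|\Delta|\ge2E_{w^*}|\Delta|\ge\Lambda_{w^*}(\pi_2).$$
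Every regime therefore has regret at least
$$\sum_h\mathrm{pr}(h)\Lambda_{w^*}(\pi_2).\tag{7}$$

*General lower bound.* Give $\beta_1$ the prior $N(0,r^2\tau^2I/n)$, and let $\hat M=n^{-1}\sum_iX_iX_i^\top$. Given the design, the posterior mean $\bar\beta$ is centred normal with covariance matrix
$$(\tau^2/n)\{r^2I-(\hat M+r^{-2}I)^{-1}\}.$$
By convexity of the matrix inverse, its expectation is at most $(\tau^2/n)r^4(1+r^2)^{-1}I$.

For a fixed new patient and any estimated rule $d$, Jensen's inequality now gives
$$E(\Delta d)\le E|X^\top\bar\beta|\le\kappa_3\ell\, r^2(1+r^2)^{-1/2},$$
whereas $E|\Delta|=\kappa_3\ell r$. With $y=r(1+r^2)^{-1/2}$,
$$r-\frac{r^2}{(1+r^2)^{1/2}}=y\Big(\frac{1-y}{1+y}\Big)^{1/2}\le\rho^{-5/2}.\tag{8}$$
Indeed, the logarithmic derivative in $y$ is $1/y-1/(1-y^2)$, so the maximum is at $y=1/\rho$, where equality holds.

For this $r$, the Bayes risk of (7) is at least $\kappa_1S_n$. Since (7) is at most $C|\beta_1|$, the event $|\beta_1|>q^{1/2}/4$ contributes at most $CE|\beta_1|^2=O(\delta^2)$. Hence $R^*\ge\kappa_1S_n-O(\delta^2)$.

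*Categorical covariate.* Here $\ell=\ell_w=\tau\{k/(nq_w)\}^{1/2}$. Let $t_0$ attain the maximum defining $\kappa_2$, and give the contrasts in the categories $(w,j)$ independent equiprobable values $\pm t_0\ell_w$. If a category has $n_{wj}$ observations, the Bayes probability of choosing the wrong sign is $\Phi\{-t_0(n_{wj}/En_{wj})^{1/2}\}$. This is convex in $n_{wj}$, so its expectation is at least $\Phi(-t_0)$. By (7), $R^*\ge\kappa_2S_n$ for large $n$.

*Regret of $\hat\pi^Q$.* Lemma 2 gives
$$\hat Q_1^Q(w)=L(w)+D_w+o_1(\delta).\tag{9}$$
Jensen's inequality and direct calculation give
$$E_w|\Delta|\le D_w=V_w(0)+2E_w\{\ell\phi(\theta)\}\le V_w(0)+\kappa_3\ell_w .$$
If $\hat w$ is the cell chosen at history $h$, it follows that
$$\max_aQ_1(h,a)\le L(\hat w)+V_{\hat w}(0)+\kappa_3\ell_{\hat w}+o_1(\delta).$$
Together with Lemma 1, this yields $R(\hat\pi^Q)\le\kappa_3S_n+o(\delta)$.

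For the reverse inequality, fix $\varepsilon\in(0,1)$. In each cell $w^*$ put $\mu=\Delta=0$. In the other cell $w'$ with the same $h$, put
$$\Delta=1/2,\qquad \mu=-1/2+(1-\varepsilon)\kappa_3\ell_{w^*}.$$
By (A1), this defines a point of $\Theta$ for large $n$. Choosing $w^*$ costs $(1-\varepsilon)\kappa_3\ell_{w^*}$. Since $\Psi(1/2,\ell)\le1/2+\ell^2$,
$$L(w^*)+D_{w^*}-L(w')-D_{w'}\ge\varepsilon\kappa_3\ell_{w^*}-C\delta^2 .$$
By (9), $\varepsilon\ell_{w^*}\mathrm{pr}(\hat w=w')=o(\delta)$. The regret is thus at least $(1-\varepsilon)\kappa_3S_n-o(\delta)$, and $\varepsilon$ is arbitrary. $\square$

### S4. Proof of Theorem 3

In cell $w$, write $\Delta\sim N(m_w,\sigma_w^2)$. The Gaussian Poincaré inequality applied to $|X|$ gives
$$E_w(\ell-\ell_w)^2\le C/n.\tag{10}$$

*Part 1.* The derivative of $\Delta s(\Delta/\ell-c)$ with respect to $\ell$ is $-2\theta^2\phi(\theta-c)$, which is $O(K^2)$ for $|c|\le K$. By (10), replacing $\ell$ by $\ell_w$ changes $\lambda_w(c)$ by $o(\delta)$. Make this replacement.

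For $K<c\le\infty$,
$$\lambda_w(K)-\lambda_w(c)\le2E_w\{\Delta_-\Phi(\theta-K)\}\le2\ell_w\sup_{t>0}t\Phi(-t-K)=o(\delta),$$
and similarly for $c<-K$. We may therefore minimize over $c\in[-\infty,\infty]$.

Put $r=\sigma_w/\ell_w$. The conditional mean of $\Delta$ given $\Delta+\ell_wN$ is a nondecreasing affine function of that variable, so its sign is a cut-off rule. This conditional mean is normal, with mean $m_w$ and standard deviation $\ell_wr^2(1+r^2)^{-1/2}$. The loss of the rule is therefore
$$\Psi(m_w,\ell_wr)-\Psi\{m_w,\ell_wr^2(1+r^2)^{-1/2}\}\le\kappa_1\ell_w.\tag{11}$$
The inequality uses (8) and the fact that $\Psi$ is $\kappa_3$-Lipschitz in its second argument. Hence $R(\tilde\pi)\le\kappa_1S_n+o(\delta)$, which matches the lower bound in Theorem 2.

*Part 2.* The version of $\tilde\pi$ with $\hat c_w=0$ gives the upper bound. For the lower bound, use (7) with $\Delta=t_0\ell_w$ throughout cell $w$. Lemma 1 and (10) give $E\Lambda_w(\mathrm{sgn}\,\hat\Delta)=\kappa_2\ell_w+o(\delta)$.

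*Part 3.* The analysis of $\hat\pi^Q$ used its first-stage estimator only through (9), so it suffices to prove (9) for $\hat Q_1^N$. By (3) and (5), $\hat m_w=m_w+o_1(\delta)$.

Let $\hat C_w$ be the sample covariance matrix of $X$ in the cell. On $\Omega$, $\hat\sigma_w=(\hat\beta_1^\top\hat C_w\hat\beta_1)^{1/2}$ is $C$-Lipschitz in $\hat\beta_1$. It is therefore within $O_1(n^{-1/2})$ of its conditional root mean square,
$$\{\beta_1^\top\hat C_w\beta_1+\mathrm{tr}(\hat C_w\Sigma_n)\}^{1/2}.$$
Normality gives $(\beta_1^\top\hat C_w\beta_1)^{1/2}=\sigma_w+O_1(n^{-1/2})$. Also,
$$\mathrm{tr}(\hat C_w\Sigma_n)=\{1+O(\eta)\}(\mathbb P_w\ell^2-\tau^2|\mathbb P_wX|^2/n),$$
with $|\mathbb P_wX|\le C$. By (10), the square root of this trace is $\ell_w+o_1(\delta)$. Consequently,
$$\Psi(\hat m_w,\hat\sigma_w)=\Psi\{m_w,(\sigma_w^2+\ell_w^2)^{1/2}\}+o_1(\delta)=E_w\Psi(\Delta,\ell_w)+o_1(\delta)=D_w+o_1(\delta).\qquad\square$$

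### S5. Proof of Theorem 4

By Theorem 2, it suffices to construct, for each $\varepsilon>0$, a procedure with worst-case regret at most $\kappa_1S_n+\varepsilon\delta+o(\delta)$.

*Selection among candidate rules.* On $\Omega$, add normal noise to $\hat\beta$ to obtain $\beta^\circ\sim N(\beta,vI)$, where $v=\tau^2/\{n(1-\eta)\}$. Draw an independent $\zeta\sim N(0,vI)$. As in Rasines and Young (2023),
$$\beta'=\beta^\circ+p^{-1/4}\zeta,\qquad \beta''=\beta^\circ-p^{1/4}\zeta$$
are independent. We shall build two second-stage rules $d_1,d_2$ for each cell from $\beta'$.

The value of any such rule is linear in $\beta$, with a known coefficient vector of bounded length. Hence $\beta''$ estimates it with error $O_1(p^{1/4}n^{-1/2})=o_1(\delta)$. For each $h$, choose the treatment and rule with the highest estimated value. It remains to show that
$$E\min\{\Lambda_w(d_1),\Lambda_w(d_2)\}\le\kappa_1\ell_w+\varepsilon\delta+o(\delta).\tag{12}$$

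*The two rules.* Measure contrasts and standard errors in units of $\delta$. In the cell, write $\Delta=m+\gamma^\top Z$. Let $\Delta'=m'+\gamma'^\top Z$ be its estimate from $\beta'$, and put $e=\gamma'-\gamma$. Then $e$ is centred normal with covariance matrix $\{1+o(1)\}B_w^\top B_w/p\preceq CI/p$. The moment condition gives $\mathrm{var}_w(|X|^2)=O(p)$, so $\ell_w^2=\mathrm{tr}(B_w^\top B_w)/p+o(1)$. It follows that
$$m'-m=o_P(1),\qquad |e|=\ell_w+o_P(1),\qquad \max_j|e_j|=O_P\{(\log p/p)^{1/2}\}.$$

Put $\nu=p^{-1/8}$, $J=\{j:|\gamma'_j|>\nu\}$ and $\hat t=(1-\ell_w^2/|\gamma'_{J^c}|^2)_+$. Let $\chi$ denote truncation to $[-1,1]$. Take $d_1=\mathrm{sgn}(\Delta')$, and let $d_2$ be the randomized rule with mean
$$\chi\{(m'+\gamma_J'^\top Z_J+\hat t\,\gamma_{J^c}'^\top Z_{J^c})/\varepsilon\}.$$

We verify (12) along an arbitrary sequence of parameters. Put $A=\sum_j\min(\gamma_j^2,\nu^2)$. After passing to a subsequence, $\ell_w$ converges and $A$ either diverges or is bounded. If $\ell_w\to0$, then $E\Lambda_w(d_1)\le\{\kappa_2+o(1)\}\ell_w\to0$. Assume from now on that the limit is positive.

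*Case $A\to\infty$.* Let $\mathcal Q(U,t)=\sup_x\mathrm{pr}(x\le U\le x+t)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Ch. 2) states that, for independent $U_j$ and $0<t_j\le1$,
$$\mathcal Q\Big(\sum_jU_j,1\Big)\le C\Big[\sum_jt_j^2\{1-\mathcal Q(U_j,t_j)\}\Big]^{-1/2}.$$
The Paley–Zygmund inequality, applied to the squared difference of two copies of $Z_j$, bounds $\mathcal Q(Z_j,1)$ away from one. Taking $U_j=\gamma_jZ_j$ and $t_j=\min(|\gamma_j|,\nu)$, for $\gamma_j\neq0$, gives $\mathcal Q(\Delta,1)\le CA^{-1/2}$. Since $\Phi(-x)\le x^{-2}$ for $x>0$, for every $B\ge1$,
$$E\Lambda_w(d_1)\le2B\,\mathrm{pr}_w(|\Delta|\le B)+C/B\le CB^2A^{-1/2}+C/B.$$
Thus $E\Lambda_w(d_1)\to0$.

*Case $A$ bounded.* Let $I_0=\{j:|\gamma_j|\le2\nu\}$. This set is nonrandom and $|\gamma_{I_0}|^2\le4A$, so $\gamma_{I_0}^\top e_{I_0}=o_P(1)$. With probability tending to one, $J^c\subset I_0$ and $J$ has at most $4A/\nu^2$ elements. Hence $|e_J|=o_P(1)$ and $\gamma_{J^c}^\top e_{J^c}=o_P(1)$. With $r=|\gamma_{J^c}|$, we obtain
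$$\hat t=r^2/(r^2+\ell_w^2)+o_P(1).$$

Given $\beta'$, the pair $(U_1,U_2)=(\gamma_{J^c}^\top Z_{J^c},e_{J^c}^\top Z_{J^c})$ is independent of $u=m+\gamma_J^\top Z_J$. Its largest coefficient tends to zero. By Lyapunov's theorem, its bounded-Lipschitz distance from $(rN_1,\ell_wN_2)$ tends to zero in probability, where $N_1,N_2$ are independent standard normal variables.

Now $\Lambda_w(d_2)=E_wF(u,U_1,y)$, where
$$F(u,x,y)=|u+x|-(u+x)\chi\{(u+y)/\varepsilon\},\qquad y=\hat t(U_1+U_2)+m'-m+e_J^\top Z_J.$$
The function $F$ vanishes when $|u|\ge|x|+|y|+\varepsilon$. The functions $F(u,\cdot,\cdot)$ therefore have a common linear envelope and are equicontinuous on compact sets. Second moments are bounded in probability, so the normal approximation applies to these functions uniformly in $u$.

In the normal problem, $u+y$ is the conditional mean of $u+rN_1$ given $u$ and $rN_1+\ell_wN_2$. By (11), its sign has loss at most $\kappa_1\ell_w$. Smoothing the sign adds at most $\varepsilon$, because $|z|-z\chi(z/\varepsilon)\le\varepsilon$. Thus
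$$\Lambda_w(d_2)\le\kappa_1\ell_w+\varepsilon+o_P(1).$$
Finally, the minimum in (12) is at most $\Lambda_w(d_1)\le2(|m'-m|+|e|)$, which is uniformly integrable. This proves (12). $\square$

Corollary 1 follows directly from Theorems 2 and 3.
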